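# Usable Authority of Cascaded Admissibility-Preserving Input Realizations under Higher-Derivative Actuator Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how fast a cascade of first-order input realizations can sweep the actuator range when, for every command, it must keep the input and its first $r$ derivatives within asymmetric limits. Speed is measured by the highest frequency at which the full-stroke sinusoid can be followed with error $\delta$. The limits themselves allow a frequency independent of $\delta$. For monotone scalar layers of any number and $r\ge2$, the optimal frequency is of order $\delta^{1/2-1/r}$, so it vanishes with $\delta$ exactly when $r\ge3$. If $r\ge3$ and the limits must hold from every initial state of the layers, the optimal order is $\delta^{1/2-3/(4r)}$ for a smooth input-affine output layer. It is $\delta^{1/2-1/(2r)}$ for the polynomial Admissibility-Preserving Input Realization (APIR) of Kumar, Kumar, and Sinha. Under the same safety requirement and unit limits, the largest amplitude of a unit-frequency sinusoid that a polynomial APIR cascade can realize is $\exp(-\tfrac1e\,r\log r+O(r))$. Every bound is matched by an explicit cascade.

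## I. Introduction

Actuators in safety-critical systems are limited in magnitude and rate, and often in acceleration and jerk. One way to respect these limits is to pass the command through a dynamic module that cannot produce an inadmissible signal. The guarantee then survives any error in the controller. However, the module may also be unable to produce some admissible signals, and no controller placed in front of it can recover them.

Stabilization under such limits is well studied. Nested saturations handle magnitude bounds [2], bounded backstepping handles magnitude and rate [3], and any finite number of derivative bounds can be met for classes of linear plants [4]. Constrained signals can also be generated by saturation-function transformations [5], nonlinear filters [6], and reference governors [7]. These methods use downstream variables in deciding what to allow, and the designs do not quantify what is lost when that information is absent.

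Kumar, Kumar, and Sinha [1] recently proposed the APIR, a first-order module whose gain vanishes at asymmetric magnitude limits. In their cascade, each layer sees only its own state and the layer that drives it. They enforce magnitude and rate limits with two layers and prove invariance of every layer at any depth. They note that bounds on higher derivatives of the physical input require further verification. This suggests a question that, to our knowledge, has not been considered: *once a cascade is tuned to enforce those bounds, how much of the actuator remains usable?*

The answer rests on an oscillation property. Series connections of monotone systems preserve order [8], and monotone chains do not create sign changes [9], [10]; see [11] for linear input–output versions. We combine this known principle with a comparison at equal levels, an idea due to Kolmogorov [12]. It follows that a cascade can move only at speeds from which it could stop without reversing. Limitations of linear systems whose response is *required* to be monotone are studied in [13]. Here the restriction comes from the architecture and applies to oscillating outputs as well.

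The contributions are as follows.

- Started at rest, a safe monotone cascade of any depth satisfies $|u^{(k)}|\le C\,d^{1-k/r}$, where $d$ is the distance to the magnitude limits. For $r\ge3$, this excludes some strictly admissible references under every controller.
- The optimal full-stroke bandwidth at accuracy $\delta$ is found up to constant factors for the classes in Table I. The constructions verify all physical derivative limits.
- For the polynomial APIR, the dependence on the rolloff exponent $\gamma$ is determined. The best choice is of order $\delta^{-1/2}$.
- With unit limits enforced from all initial states, polynomial APIR cascades lose a factorial amount of amplitude as $r$ grows, with sharp exponent $1/e$. The exponent is $2/e$ under the layer-smoothness assumption of [1].

**Table I. Optimal bandwidth as $\delta\to0$. The safety notions are defined in Section II.**

| Cascade class | Safety | Bandwidth | $r=3$ |
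|---|---|---|---|
| Monotone layers | from rest or uniform | $\delta^{1/2-1/r}$ | $\delta^{1/6}$ |
| Smooth input-affine output layer, $r\ge3$ | uniform | $\delta^{1/2-3/(4r)}$ | $\delta^{1/4}$ |
| Polynomial APIR, best $\gamma$ | uniform | $\delta^{1/2-1/(2r)}$ | $\delta^{1/3}$ |
| Polynomial APIR, fixed $\gamma\ge r$ | uniform | $\delta^{1/2}$ | $\delta^{1/2}$ |

## II. Problem Formulation

Consider the strict-feedback plant
$$\dot x_i=f_i(\bar x_i)+g_i(\bar x_i)x_{i+1},\quad i=1,\dots,n,\qquad x_{n+1}=u,\quad y=x_1, \tag{1}$$
where $\bar x_i=(x_1,\dots,x_i)$, the functions $f_i,g_i$ are smooth, and $|g_i|$ is bounded away from zero. Fix an integer $r\ge2$. The input is *admissible* if
$$u_{\min}\le u\le u_{\max},\qquad \underline u_k\le u^{(k)}\le\overline u_k,\quad k=1,\dots,r, \tag{2}$$
where all lower limits are negative and all upper limits are positive. A bound on a highest derivative means that the preceding derivative is Lipschitz and the bound holds almost everywhere. Set
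$$M=\max\{|\underline u_r|,\overline u_r\},\qquad d(u)=\min\{u-u_{\min},\,u_{\max}-u\}.$$

The input is generated by the cascade
$$\dot w_k=h_k(w_k,w_{k+1}),\quad k=0,\dots,N,\qquad u=w_0,\quad w_{N+1}=U_c, \tag{3}$$
where the command $U_c$ is any bounded, piecewise continuous function. Layer $0$ is the *output layer*. The other layers form the *tail*, whose output is $v=w_1$.

**Assumption 1 (Monotone layers).** Each $w_k$ evolves in a compact interval $\mathbb W_k$ that contains $0$ in its interior and is invariant for all values of $w_{k+1}$. Each $h_k$ is locally Lipschitz, is nondecreasing in its second argument, and satisfies $w\,h_k(w,0)\le0$.

A cascade satisfying Assumption 1 is called *monotone*. When it drives the actuator, we take $\mathbb W_0=[u_{\min},u_{\max}]$. The *polynomial APIR cascade* of [1] is the case
$$h_k=p_kS_k(w_k)w_{k+1}-\lambda_kw_k,\qquad S_k(w)=\begin{cases}1-(w/w_{k,\max})^{\gamma_k},&w>0,\\ 1-(w/w_{k,\min})^{\gamma_k},&w\le0,\end{cases} \tag{4}$$
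with $p_k,\lambda_k>0$, even $\gamma_k\ge2$, and $\mathbb W_k=[w_{k,\min},w_{k,\max}]$. For (4) we take $N\ge r$, since otherwise the command enters a constrained derivative directly.

A cascade is *safe from rest* if its output is admissible for every command when $w(0)=0$. It is *uniformly safe* if this holds for every initial state in the interior of $\prod_k\mathbb W_k$. The invariance theorem of [1] is of the second kind. Trajectories from rest are extended by zero to $t<0$. Derivative bounds survive this extension, because delaying the command delays the output.

Let $\bar u$ and $R$ be the midpoint and half-length of $[u_{\min},u_{\max}]$, and let $s_\omega(t)=\bar u+R\sin\omega t$. The *full-stroke bandwidth* $B(\delta)$ of a cascade is the supremum of all $\omega>0$ for which some output from rest satisfies
$$\limsup_{t\to\infty}|u(t)-s_\omega(t)|\le\delta, \tag{5}$$
with $B(\delta)=0$ if there is none. The signal $s_\omega$ is admissible for all small $\omega$. Any decay of $B(\delta)$ as $\delta\to0$ is therefore caused by the realization.

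**Problem 1 (Usable bandwidth).** For fixed $r$, find the largest $B(\delta)$ attainable by a safe cascade of a given class, where the design may depend on $\delta$.

**Problem 2 (Usable amplitude).** With all limits in (2) equal to $\pm1$, find how the largest realizable amplitude of $\sin t$ depends on $r$ for uniformly safe polynomial APIR cascades.

Except in Section III-E, the positive constants $C,c,\delta_0$ depend only on $r$ and the limits, and $0<\delta\le\delta_0\le1$ with $\delta_0$ sufficiently small. We write $a\asymp b$ if $cb\le a\le Cb$, and $\operatorname{osc}$ for supremum minus infimum.

## III. Authority of Cascaded Realizations

We first derive a restriction shared by all monotone cascades. We then solve Problem 1 for three successively smaller classes, and finally Problem 2.

We use a standard consequence of Taylor's formula and Markov's polynomial inequality. If $|u^{(m)}|\le L$ and $\operatorname{osc}u\le D$ on an interval of length $T$, then on that interval
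$$|u^{(k)}|\le C_m\,(DT^{-k}+LT^{m-k}),\qquad 1\le k\le m. \tag{6}$$

### A. Flat Contact with the Actuator Limits

**Lemma 1 (Monotone continuation).** *Consider a monotone cascade whose outputs from rest are $C^1$. If one such output has $\dot u(t_0)>0$, then there is an output $\hat u$ from rest that is nondecreasing on $[t_0,\infty)$ and satisfies $\hat u(t_0)=u(t_0)$ and $\dot{\hat u}(t_0)\ge\dot u(t_0)$.*

*Proof.* Call a function *single-crossing* if, once it has taken a positive value, it remains nonnegative. Let $w,\tilde w$ be trajectories that vanish for large negative times, and let $e_k=w_k-\tilde w_k$. Then
$$\dot e_k=a(t)e_k+b(t),\qquad b=h_k(\tilde w_k,w_{k+1})-h_k(\tilde w_k,\tilde w_{k+1}),$$
with $a$ bounded. By variation of constants, $e_{k+1}\ge0$ implies $e_k\ge0$, so the cascade preserves order.

If $e_{k+1}$ is single-crossing, so is $b$. If also $e_k(t_1)>0$, then $b$ was positive at some earlier time. Hence $b\ge0$ and $e_k>0$ after $t_1$. The single-crossing property thus passes from the command difference to the output difference.

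Let the command $U_c$ of $u$ satisfy $|U_c|\le\xi$. For $s\in[0,t_0]$, let $U_s$ equal $0$ for $t<0$, $-\xi$ on $[0,s)$, and $\xi$ afterward. Denote its output by $u_s$. Order preservation gives $u_{t_0}(t_0)\le u(t_0)\le u_0(t_0)$. By continuity, $u_s(t_0)=u(t_0)$ for some $s$, and we set $\hat u=u_s$.

Since $U_s-U_c$ is single-crossing, so is $\hat u-u$. It cannot have negative slope at its zero $t_0$, so $\dot{\hat u}(t_0)\ge\dot u(t_0)>0$.

For $\tau>0$, the function $U_s(\cdot+\tau)-U_s$ is also single-crossing, and hence so is $\hat u(\cdot+\tau)-\hat u$. For all small $\tau$ the latter is positive at $t_0$, so it is nonnegative afterward. ∎

**Theorem 1 (Flat contact).** *Let $m\ge2$. Suppose that all outputs from rest of a monotone cascade take values in $[a,b]$ and satisfy $|u^{(m)}|\le L$. Then each of them satisfies*
$$|u^{(k)}|\le C_m\,L^{k/m}\min\{u-a,\,b-u\}^{1-k/m},\qquad 1\le k<m, \tag{7}$$
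*where $C_m$ depends only on $m$.*

*Proof.* By symmetry it suffices to treat $D=b-u$. If $\dot u(t_0)>0$, the output $\hat u$ of Lemma 1 has oscillation at most $D(t_0)$ on $[t_0,\infty)$. In particular, $D(t_0)>0$. Applying (6) to $\hat u$ with $T=(D(t_0)/L)^{1/m}$ shows that
$$\dot D\ge-C_mL^{1/m}D^{1-1/m}\quad\text{at all times}.$$
Fix $t$ and $D'>D(t)$, and let $T=(D'/L)^{1/m}$. Integrating backward gives $0\le D\le C_mD'$ on $[t-T,t]$. Apply (6) to $u$ on this interval and let $D'\downarrow D(t)$. ∎

**Remark 1.** For a cascade that is safe from rest with $r\ge3$, Theorem 1 forces the acceleration to vanish at the magnitude limits. An admissible signal, in contrast, may touch a limit along a parabola.

For $r=3$ the constant is explicit. The speed $p=\dot{\hat u}$ is nonnegative on $[t_0,\infty)$ and has $\ddot p\le\overline u_3$, so $\dot p\ge-\sqrt{2\overline u_3p}$. Bounding $\int_{t_0}^\infty p\,dt$ from below yields
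$$\dot u^3\le\tfrac92\,\overline u_3\,(u_{\max}-u)^2. \tag{8}$$

**Corollary 1 (Controller-independent tracking limit).** *Let $y_d$ be smooth and periodic, and let $u_d$ be the input obtained by inverting (1) along $y_d$. Let (1) be driven by a monotone cascade that is safe from rest and starts at rest. If some bounded command keeps the plant state bounded and achieves $y-y_d\to0$, then $|\dot u_d|\le C\,d(u_d)^{1-1/r}$.*

*Proof.* Let $x_d$ be the reference state. If $x_i-x_{i,d}\to0$, Barbalat's lemma gives $\dot x_i-\dot x_{i,d}\to0$, and (1) gives $x_{i+1}-x_{i+1,d}\to0$. By induction, $u-u_d\to0$. Since $\ddot u$ is bounded, also $\dot u-\dot u_d\to0$. Now pass to the limit in (7). ∎

For $r\ge3$ and fixed small $\omega$, the input $\bar u+(R-\delta)\sin\omega t$ is strictly admissible but violates this condition when $\delta$ is small. The next lemma converts (5) into pointwise demands on the speed.

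**Lemma 2 (Passage near a limit).** *Let a $C^1$ signal $u$ satisfy (5).*

1. *At some time, $u\ge0$ and $\dot u\ge c\omega$.*
2. *There is an interval of length at most $C\sqrt\delta/\omega$ on which $u\ge u_{\max}-4\delta$. It contains a time at which $\dot u\ge c\omega\sqrt\delta$. It also contains times $t_1<t_2$ with $u(t_1)=u(t_2)$, $\dot u(t_1)\ge0$, and $\dot u(t_2)\le-c\omega\sqrt\delta$.*

*Proof.* Eventually $|u-s_\omega|\le2\delta$. Hence $u$ rises from $0$ to $u_{\max}/2$ within time $\pi/\omega$, which proves the first claim.

At a late peak $t_*$ of $s_\omega$ we have $u\ge u_{\max}-2\delta$. Let $t_-<t_*<t_+$ be the nearest times at which $u=u_{\max}-4\delta$. Between them $s_\omega\ge u_{\max}-6\delta$, so $t_+-t_-\le C\sqrt\delta/\omega$. The mean value theorem on $[t_-,t_*]$ and $[t_*,t_+]$ gives the positive speed and the time $t_2$. Let $t_1$ be the first time after $t_-$ at which $u=u(t_2)$. ∎

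### B. Optimal Monotone Cascades

The constructions below generate a whole class of signals. Call a signal *regular* if it is smooth, vanishes for $t\le0$, and has bounded derivatives of every order. Let $\mathcal T(\delta,\omega)$ consist of the regular signals with
$$d(u)\ge\delta,\qquad |u^{(k)}|\le\omega^k,\quad 1\le k\le r.$$
A cascade *generates* this class if every member is an output from rest. In that case $B(\delta)\ge c\omega$, because the class contains $\chi(c\omega t)[\bar u+(R-\delta)\sin c\omega t]$ for a fixed smooth step $\chi$.

Taylor's formula for a nonnegative function gives the classical bound $|\dot u|\le\omega\sqrt{2d(u)}$ on $\mathcal T(\delta,\omega)$. Consequently,
$$|u^{(k)}|\le C\ell\,(\omega/\sqrt\ell)^k,\quad 1\le k\le r,\qquad\text{whenever } d(u)\le\ell\le C. \tag{9}$$

We also use two forms of the chain rule. Both are pointwise in time and reduce to $\ell=\mu=V=H=1$ by rescaling.

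- **(R1)** Let $\dot u=h(u,v)$, with $|\partial_u^i\partial_v^jh|\le C\mu\ell^{1-i}V^{-j}$ for $i+j<r$ and $|v^{(k)}|\le CV\mu^k$ for $1\le k<r$. Then $|u^{(k)}|\le C\ell\mu^k$ for $1\le k\le r$.
- **(R2)** Let $|u^{(k)}|\le C\ell\mu^k$ for $1\le k\le r$ and $|\Phi^{(i)}(u)|\le CH\ell^{-i}$ for $0\le i<r$. Then $|(\Phi(u))^{(k)}|\le CH\mu^k$ and $|(\Phi(u)\dot u)^{(k)}|\le CH\ell\mu^{k+1}$ for $0\le k<r$.

**Lemma 3 (Standard tail).** *For $V,\nu>0$, consider the APIR chain*
$$\dot z_k=\nu[(1-z_k^{2r})z_{k+1}-z_k],\quad z_k\in[-1,1],\quad k=1,\dots,r,$$
*with $z_{r+1}=U_c$ and $v=Vz_1$. From every initial state, $|v^{(k)}|\le CV\nu^k$ for $0\le k<r$. Every regular $v$ with $|v^{(k)}|\le cV\nu^k$ for $0\le k<r$ is an output from rest.*

*Proof.* Rescale to $V=\nu=1$. For $k<r$, the derivative $v^{(k)}$ is a fixed polynomial in $z_1,\dots,z_{k+1}$. Conversely, the recursion $z_{k+1}=(\dot z_k+z_k)/(1-z_k^{2r})$ expresses $z_{k+1}$ as a function of $v,\dots,v^{(k)}$ that is smooth near the origin and vanishes there. For small $c$, it gives $|z_k|\le1/2$ for $k\le r$ and a bounded command. ∎

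Fix a smooth, odd, nondecreasing function $\sigma$ with $\sigma(s)=s$ for $|s|\le1/2$ and $\sigma(s)=1$ for $s\ge1$. Let
$$q(u)=(u-u_{\min})(u_{\max}-u)/R,$$
so that $d\le q\le2d$. In each construction, the estimates are uniform in two parameters $\epsilon,\eta\in(0,1]$, which are finally fixed small.

Consider the output layer
$$\dot u=\sigma\!\left(\frac{q}{\delta}\right)\phi\;\sigma\!\left(\frac v\phi\right),\qquad \phi=\epsilon\rho^{1-1/r},\quad\rho=q(u)+\delta. \tag{10}$$
It is driven by the standard tail with $V=\nu=\epsilon\delta^{1/2-1/r}$.

**Theorem 2 (Bandwidth of monotone cascades).** *Let $r\ge2$. Every monotone cascade that is safe from rest satisfies $B(\delta)\le C\delta^{1/2-1/r}$. For a small fixed $\epsilon$, the cascade (10) is monotone, is uniformly safe, and generates $\mathcal T(\delta,c\delta^{1/2-1/r})$.*

*Proof.* Lemma 2 and Theorem 1 give $c\omega\sqrt\delta\le C\delta^{1-1/r}$, which is the upper bound.

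The right-hand side of (10) vanishes at both magnitude limits and at $v=0$, and it is nondecreasing in $v$. Thus Assumption 1 holds.

For each fixed $a$, we have $|\partial_u^i\rho^a|\le C\rho^{a-i}$. Derivatives of the two $\sigma$ factors vanish unless $\rho\le2\delta$ and $|v|\le\phi$, respectively. Hence $|\partial_u^i\partial_v^jh_0|\le C\phi^{1-j}\rho^{-i}$. With $\mu=\epsilon\rho^{-1/r}$ and $1\le k<r$, Lemma 3 gives
$$|v^{(k)}|\le C\nu^{k+1}\le C\epsilon^{k+1}\delta^{1-(k+1)/r}\le C\phi\mu^k.$$
Apply (R1) with $\ell=\rho$ and with $\phi$ in place of $V$. It gives $|u^{(k)}|\le C\epsilon^k\rho^{1-k/r}$, which proves uniform safety for small $\epsilon$.

Let $u\in\mathcal T(\delta,\eta\nu)$ and set $v=\dot u$. Then $q\ge\delta$ and $|v|\le\eta\nu\sqrt{2\rho}\le\sqrt2\,\eta\phi$. For small $\eta$, equation (10) therefore reduces to $\dot u=v$. Also $|v^{(k)}|\le\eta V\nu^k$ for $k<r$, so the tail produces $v$. ∎

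**Remark 2.** Smoothness and finite dimension do not cause this loss. Consider $u=\bar u+(R-\delta)\sin z$ with $\dot z=v$, driven by a standard tail with small fixed $V,\nu$. Its outputs are admissible, and it achieves (5) at a frequency independent of $\delta$. Its output map is not monotone.

### C. Input-Affine Output Layers

The general APIR architecture of [1] has the input-affine form
$$\dot u=G(u)v-F(u), \tag{11}$$
which (10) does not. We now allow any $G,F\in C^{r-1}(\mathbb W_0)$ with $G>0$ in the interior, and any tail, subject to Assumption 1.

**Theorem 3 (Bandwidth with an input-affine output layer).** *Let $r\ge3$. Every uniformly safe monotone cascade with output layer (11) satisfies $B(\delta)\le C\delta^{1/2-3/(4r)}$. One such cascade, with $N=r$, generates $\mathcal T(\delta,c\delta^{1/2-3/(4r)})$.*

*Proof.* Steps 1–4 prove the upper bound, assuming that (5) holds. Step 5 gives the construction.

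*Step 1: Reachable values.* Let $I_k$ be the interval of values taken by $w_k$ from rest. Suppose that $0<a\in I_k$. When $w_k$ first reaches $a$, we have $h_k(a,w_{k+1})\ge0$, using the left limit if $w_{k+1}$ is the command. Since $h_k(a,0)\le0$, there is $a'\in I_{k+1}$ with $h_k(a,a')=0$. The same holds for $a\le0$.

Write $E=I_0$ and $I=I_1$. Every $e\in I$ thus extends to an equilibrium of the tail. By Lipschitz continuity and invariance, $E$ lies in the interior of $\mathbb W_0$, and $\Psi=F/G$ maps $E$ into $I$. The interval $I$ is nondegenerate by (5). Rescale $v$ so that $I$ has length one, and put $\bar v=\sup I$ and $\Gamma=\sup_EG$.

A *test solution* is a solution of (11), started at any time from a point of $E$, in which $v$ is either a constant in $I$ or a tail output from rest. Test solutions are admissible by uniform safety.

They also remain in $E$. Indeed, by order preservation, the response from rest to a large constant command is nondecreasing in every component and dominates the responses to smaller commands. A time shift of it therefore bounds the test solution from above. The lower bound is symmetric.

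Test solutions consequently satisfy $|\dot u|=G|v-\Psi|\le\Gamma$. Lemma 2 then gives $\Gamma\ge c\omega$.

*Step 2: Smoothness of the tail.* We claim that tail outputs from rest satisfy $|v^{(r-1)}|\le C/\Gamma$. For this step only, measure time in units of $\Gamma^{1/(r-1)}$ and $u$ in units of $\Gamma^{r/(r-1)}$. Then $\Gamma=1$ and $M$ is unchanged. By (6) applied to $\dot u$, all test solutions have $|u^{(k)}|\le C$ for $1\le k\le r$.

Choose $a\in E$ with $G(a)>1/2$. Choose $e_1,e_2\in I$ at distance at least $1/8$ from each other and from $\Psi(a)$. Along the flow of $X=Ge_i-F$,
$$u^{(k+1)}=X^{(k)}X^k+\text{a polynomial in }X,\dots,X^{(k-1)}.$$
Since $1/16\le|X(a)|\le1$, induction gives $|X^{(k)}(a)|\le C$ for $k<r$. Using both $e_1$ and $e_2$, we find that $G$, $F$, and their first $r-1$ derivatives are bounded by $C$ near $a$.

Restart the output layer at $a$ at an arbitrary time. For a duration independent of that time, $u$ stays near $a$ and $v=(\dot u+F(u))/G(u)$. Differentiating proves the claim.

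Theorem 1, applied to the tail with $m=r-1$, now gives in the original units
$$|\dot v|^{r-1}\le C\omega^{-1}(\bar v-v)^{r-2}. \tag{12}$$

*Step 3: A boundary-layer estimate.* Put
$$J=E\cap[u_{\max}-4\delta,u_{\max}],\qquad g=\sup_JG,\qquad Y=\sup_J(\bar v-\Psi)\le1.$$
We claim that
$$Y\le C\delta\,g^{-r/(r-1)}. \tag{13}$$

For $X=Ge-F$ and fixed $u\in E$, the expression $(X\partial_u)^{r-1}X$ is the $r$th derivative of a test solution. It is a polynomial in $e$ of degree at most $r$, bounded by $M$ on $I$. All its $e$-derivatives are therefore bounded by $C$ on $I$.

The coefficient of $e^r$ is $(G\partial_u)^{r-1}G$. Moreover, the expression equals $X(X')^{r-1}$ plus a multiple of $X^2$, so its $e$-derivative at $e=\Psi(u)$ is $G(-G\Psi')^{r-1}$. In the coordinate $z=\int du/G$, these two bounds read
$$|\partial_z^{r-1}G|=|\partial_z^ru|\le C,\qquad |\partial_z\Psi|\le CG^{-1/(r-1)}. \tag{14}$$

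Let $Z\le\infty$ be the $z$-length of $J$. By (6), $g\le C(\delta/T+T^{r-1})$ for every finite $T\le Z$. Fix a large constant $\Lambda$. If $g\le\Lambda\delta^{1-1/r}$, then (13) follows from $Y\le1$. Otherwise $Z<\delta^{1/r}$, and the choice $T=Z$ gives $Z\le C\delta/g$.

In the latter case, rescale the $z$-interval to length one and set $H=G/g$. Then $\sup H=1$ and $|H^{(r-1)}|\le C/\Lambda$. For large $\Lambda$, the function $H$ is close in $C^{r-1}$ to a polynomial of degree at most $r-2$ with supremum norm between $1/2$ and $2$. Hence $H,\dots,H^{(r-1)}$ are bounded, and at every point one of $H,\dots,H^{(r-2)}$ has modulus at least $c$. The interval therefore splits into at most $C$ pieces, on each of which a fixed one of these functions has modulus at least $c/2$.

The one-dimensional sublevel estimate [14] states that $|H^{(k)}|\ge c$ on an interval, with $k\ge1$, implies $\operatorname{meas}\{|H|\le s\}\le C_k(s/c)^{1/k}$. Thus $\operatorname{meas}\{H\le s\}\le Cs^{1/(r-2)}$ for $s\le1$, and $\int H^{-1/(r-1)}\le C$. By (14),
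$$\operatorname{osc}_J\Psi\le CZg^{-1/(r-1)}\le C\delta g^{-r/(r-1)}.$$
Since $Z$ is finite and $G$ is Lipschitz, $G(\sup E)>0$. Test solutions cannot leave $E$, so $\Psi(\sup E)\ge\bar v$. Therefore $Y\le\operatorname{osc}_J\Psi$, which proves (13).

*Step 4: Conclusion of the upper bound.* During the passage in Lemma 2, $u\in J$ and $\dot u\le gY$. With (13), this gives
$$\Delta:=c\omega\sqrt\delta/g\le Y,\qquad g^{1/(r-1)}\le C\sqrt\delta/\omega. \tag{15}$$
At $t_1$ we have $v\ge\Psi$, so $\bar v-v(t_1)\le Y$. Since $u(t_1)=u(t_2)$, we also have $v(t_1)-v(t_2)\ge\Delta$.

Until $v$ has first dropped by $\Delta$, we have $\bar v-v\le2Y$. This drop takes time at most $C\sqrt\delta/\omega$, so $|\dot v|\ge c\omega^2/g$ at some instant during it. Applying (12), (13), and (15) in turn,
$$\omega^{2r-1}\le Cg^{r-1}Y^{r-2}\le C\delta^{r-2}g^{1/(r-1)}\le C\delta^{r-3/2}/\omega.$$
Hence $\omega\le C\delta^{1/2-3/(4r)}$.

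*Step 5: Construction.* Define
$$\kappa=\epsilon\delta^{-\frac{3}{4r}},\quad \omega_0=\kappa\delta^{1/2},\quad \ell_0=\delta^{3/4},\quad \nu=\kappa\delta^{\frac1{4(r-1)}},\quad \rho=q+\delta^{1/2},$$
and take
$$G=\omega_0\sqrt\rho,\qquad F=G\Psi,\qquad \Psi=\sigma\!\left(\frac{u-u_{\min}}{\ell_0}\right)-\sigma\!\left(\frac{u_{\max}-u}{\ell_0}\right).$$
Then $u\Psi\ge0$ and $1-|\Psi|=\sigma(d/\ell_0)$.

For the tail, take the cascade of Theorem 2 with order $r-1$, all limits $\pm1$, and margin $\delta^{1/4}/2$. Multiply its vector field by $\nu$. Its outputs satisfy $|v^{(k)}|\le\nu^k$ for $0\le k<r$. From rest, it produces every regular $v$ with
$$|v|\le1-\delta^{1/4}/2,\qquad |v^{(k)}|\le(c\kappa\delta^{1/8})^k,\quad1\le k<r. \tag{16}$$
Since $\Psi=\pm1$ at the magnitude limits, Assumption 1 holds.

Where $d\le\ell_0$, we have $G\le C\kappa\ell_0$. Also $\rho\ge\ell_0$ and $\nu\le\kappa$. Rule (R1) with $(\ell,\mu,V)=(\ell_0,\kappa,1)$ gives $|u^{(k)}|\le C\ell_0\kappa^k\le C\epsilon^k$.

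Elsewhere $\Psi=0$ and $G/\nu\le\rho$. Rule (R1) with $(\ell,\mu,V)=(G/\nu,\nu,1)$ gives $|u^{(k)}|\le C\omega_0\nu^{k-1}$. This is at most $C\epsilon^k$, because $\omega_0\le\epsilon$ and $\omega_0\nu^{r-1}=\epsilon^r$. The cascade is thus uniformly safe for small $\epsilon$.

Finally, let $u\in\mathcal T(\delta,\omega)$ with $\omega=\eta\omega_0$, and set $v=\Psi(u)+\dot u/G(u)$. Since $d\ge\delta$,
$$|\dot u|/G\le\eta\sqrt{2d/\rho}\le\sqrt2\,\eta\min\{1,d/\ell_0\}.$$
For small $\eta$, it follows that $1-|v|\ge\frac12\min\{\frac12,d/\ell_0\}\ge\delta^{1/4}/2$.

Apply (9) and (R2), with $\ell=\ell_0$ on the support of $\Psi$ and with $\ell=\rho$ for $\dot u/G$. This yields
$$|v^{(k)}|\le C(\omega/\sqrt{\ell_0})^k+C\eta(\omega/\sqrt\rho)^k\le C(\eta\kappa\delta^{1/8})^k.$$
Thus (16) holds for small $\eta$, and $u$ is an output from rest. ∎

### D. Polynomial APIR and the Rolloff Exponent

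For the cascade (4), define
$$L_j=\max\{|w_{j,\min}|,w_{j,\max}\},\qquad A_j=L_j\prod_{k<j}p_k,\qquad \alpha_j=A_{j+1}/A_j.$$
Uniform safety imposes one inequality on each of the first $r$ layers, whatever the restoring gains $\lambda_k$ may be.

**Lemma 4 (Layer inequality).** *If (4) is uniformly safe, then for $0\le j<r$ and $m=r-j$,*
$$A_j\,\alpha_j^m\,m!\,\gamma_j^{m-1}\le64^mM. \tag{17}$$

*Proof.* Let $z_k$ be $w_k$ divided by an endpoint of $\mathbb W_k$ of modulus $L_k$. On the cube $0<z_k<1$, the dynamics are polynomial:
$$\dot z_k=\pm\alpha_k(1-z_k^{\gamma_k})z_{k+1}-\lambda_kz_k,\qquad k<r.$$
There $u^{(r)}$ is a polynomial $P(z_0,\dots,z_r)$, and $|P|\le M$ on the closed cube by continuity. Put $z_j=z$, $z_{j+1}=\xi$, and all other variables equal to zero.

To find the growth of $P$ in $\xi$, solve the polynomial system from this state with zero command. The layers above $j+1$ stay at zero. Use the time $\xi t$ and the variables $\xi^{j-k}z_k$ for $k\le j+1$. The rescaled vector field is polynomial in $1/\xi$. At $1/\xi=0$, layer $j+1$ is constant and equal to one, layer $j$ is $z'=\pm\alpha_j(1-z^{\gamma_j})$, and the lower layers are integrators with gains $\pm\alpha_k$.

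Writing $\gamma=\gamma_j$, we obtain
$$\lim_{\xi\to\infty}\xi^{-m}P=\pm A_j\alpha_j^mQ(z),\qquad Q=\big((1-z^\gamma)\partial_z\big)^mz.$$
So $P$ has degree at most $m$ in $\xi$, with this coefficient of $\xi^m$.

By Chebyshev's extremal theorem, a monic polynomial of degree $m$ has supremum norm at least $(l/4)^m$ on any interval of length $l$. Hence $A_j\alpha_j^m\sup_{[0,1]}|Q|\le4^mM$.

The exponents in $Q$ are congruent modulo $\gamma$. Thus $Q=z^i\tilde Q(z^\gamma)$ with $0\le i<\gamma$ and $\deg\tilde Q\le m$. Its leading coefficient has modulus
$$\prod_{k=0}^{m-1}\big(1+k(\gamma-1)\big)\ge m!\,(\gamma/2)^{m-1}.$$
On the set $z^\gamma\in[1/2,1]$ we have $z^i\ge1/2$. Chebyshev's theorem then gives $\sup|Q|\ge16^{-m}m!\,\gamma^{m-1}$, and (17) follows. ∎

**Theorem 4 (Bandwidth of the polynomial APIR).** *Let $r\ge2$ and*
$$\Omega=\gamma^{1/r}\min\{\sqrt\delta,\,1/\gamma\}.$$
*Every uniformly safe cascade (4) with $\gamma_0=\gamma$ has $B(\delta)\le C\Omega$. For every even $\gamma\ge r$, one such cascade, with $N=r$, generates $\mathcal T(\delta,c\Omega)$. The constants do not depend on $\gamma$. Hence the optimum over $\gamma$ is of order $\delta^{1/2-1/(2r)}$, and this order requires $\gamma\asymp\delta^{-1/2}$.*

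*Proof.* Lemma 4 with $j=0$ gives $\alpha_0\le C\gamma^{1/r-1}$. For $u\ge0$,
$$\dot u\le\alpha_0L_0S_0(u)\le C\gamma^{1/r-1}\min\{1,\gamma(u_{\max}-u)\}.$$
The two parts of Lemma 2 now give $\omega\le C\gamma^{1/r-1}$ and $\omega\le C\gamma^{1/r}\sqrt\delta$.

For the construction, take the standard tail with $\nu=\epsilon\gamma^{1/r}$ and $V=\nu/\gamma$. Set $p_0=1$ and $\lambda_0=\eta\nu\min\{\delta,1/\gamma\}\le V$. Since $\gamma\ge r$, the gain $S_0$ is $C^{r-1}$, with $|S_0^{(i)}|\le C\gamma^i$. Rule (R1) with $\ell=1/\gamma$ and $\mu=\nu$ gives $|u^{(k)}|\le C\nu^k/\gamma\le C\epsilon^k$. This proves uniform safety for small $\epsilon$.

Let $u\in\mathcal T(\delta,\omega)$ with $\omega=\eta\epsilon\Omega$, and put $\ell=\min\{d(u),1/\gamma\}$. From $|\dot u|\le\omega\min\{1,\sqrt{2d}\}$ and $d\ge\delta$, together with the bounds defining $\mathcal T$, we obtain
$$|u^{(k)}|\le2\ell(\eta\nu)^k,\qquad 1\le k\le r.$$
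Also $S_0\ge c\gamma\ell$. The $i$th derivatives of $1/S_0$ and $u/S_0$ are therefore bounded by $C(\gamma\ell)^{-1}\ell^{-i}$. By (R2), the required tail output $v=(\dot u+\lambda_0u)/S_0(u)$ satisfies
$$|v^{(k)}|\le C\gamma^{-1}(\eta\nu)^{k+1}+C\lambda_0(\gamma\ell)^{-1}\nu^k\le C\eta V\nu^k,\qquad 0\le k<r.$$

For small $\eta$, the recursion of Lemma 3 thus keeps $|z_k|\le1/2$ for $k\le r$. If $\gamma>r$ or the magnitude limits are symmetric, then $S_0\in C^r$. Hence $v\in C^r$ with bounded derivatives, and the recursion gives a bounded continuous command.

In the remaining case, $\gamma=r$ with asymmetric limits, $S_0^{(r)}$ is bounded but jumps at $u=0$. This jump enters the command multiplied by $\dot u^r$, so it matters only at transversal zeros of $u$. The command is then bounded and has one-sided limits everywhere, although its jumps may accumulate. In this case "piecewise continuous" must be read in that wider sense. No other argument in the paper uses more than this. ∎

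**Remark 3 (Tuning).** It may seem natural to confine the rolloff to the tolerated margin by taking $\gamma\asymp1/\delta$. This gives a bandwidth of order $\delta^{1-1/r}$, which for $r\ge3$ is worse than a fixed exponent. The best rolloff region has width of order $\sqrt\delta$.

### E. Dependence on the Number of Constrained Derivatives

Let all limits in (2) equal $\pm1$, so that $\sin t$ is admissible for every $r$. Let $\Theta_1(r)$ be the supremum of all $\theta$ for which some uniformly safe cascade (4) has an output from rest with $u(t)-\theta\sin t\to0$. Define $\Theta_2(r)$ in the same way under the layer-smoothness assumption $\gamma_k\ge r-k$ of [1]. Constants in this subsection are absolute.

**Theorem 5 (Factorial loss of amplitude).** *For $\beta=1,2$, as $r\to\infty$,*
$$\log\frac1{\Theta_\beta(r)}=\frac\beta e\,r\log r+O(r).$$

*Proof. Part (i): Upper bound on the amplitude.* A bounded command keeps each APIR state in a compact subset of its open interval [1, Theorem 1]. By the Arzelà–Ascoli theorem, a limit of time shifts solves layers $0,\dots,r-1$ on $\mathbb R$ with $u=\theta\sin t$. Solving each layer for $w_{k+1}$ shows that $w_0,\dots,w_r$ are $2\pi$-periodic.

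At the extrema of $w_k$, we have $\lambda_kw_k/S_k(w_k)=p_kw_{k+1}$. Since $w/S_k(w)$ is increasing, the left side lies in the range of $p_kw_{k+1}$ at all times. Hence $|\dot w_k|\le p_k\operatorname{osc}w_{k+1}$, and $\operatorname{osc}w_k\le\pi p_k\operatorname{osc}w_{k+1}$. Therefore
$$\theta\le\pi^jA_j,\qquad 0\le j\le r. \tag{18}$$

Lemma 4 gives $A_j\alpha_j^m\le(C/m^\beta)^m$ for $m=r-j$. Put $\tau_m=-m^{-1}\log A_{r-m}$, so that $\tau_r=0$. Since $A_{j+1}=A_j\alpha_j$,
$$\tau_{m-1}\ge\tau_m+\frac{\beta\log m-C}{m-1},\qquad 2\le m\le r.$$
Sum over $m_0<m\le r$, where $m_0=\lceil r/e\rceil$. In this range, $\log m=\log r+O(1)$ and $\sum1/(m-1)=1+O(1/r)$. Thus $\tau_{m_0}\ge\beta\log r-O(1)$. Inequality (18) with $j=r-m_0$ gives the required bound.

*Part (ii): A safe cascade.* Take $N=r$, all $\mathbb W_k=[-1,1]$, and the common exponent $\gamma=2r^{\beta-1}$. Define
$$K=\gamma r=2r^\beta,\qquad \psi(s)=\max\{0,1+\log(1-s)\},\qquad a_k=K^{-\psi(k/r)},\qquad \Pi_j=\prod_{k<j}a_k,$$
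with $\psi(1)=0$. The function $\psi$ is nonincreasing, and direct integration gives
$$\int_0^1\psi=\frac1e,\qquad \int_0^s\psi+(1-s)\psi(s)\ge1-s.$$
Hence $a_k$ is nondecreasing and lies in $[1/K,1]$. Comparing sums with integrals gives
$$\Pi_j\ge K^{-r/e-1},\qquad \Pi_j(Ka_j)^{l-j}\le\Pi_j(Ka_j)^{r-j}\le1\quad(j<l\le r). \tag{19}$$
Choose the layers
$$\dot w_k=\frac{a_k}{24}\big(w_{k+1}-w_k^\gamma w_{k+1}-w_k\big).$$

For $1\le l\le r$, expand $w_0^{(l)}$ by the product rule. Each term arises from $l$ successive *picks*. A pick selects one factor $w_k$ of the current monomial and replaces it by one of three monomials.

The layers picked form a set $\{0,\dots,j\}$, and they are first picked in increasing order. If layer $k$ is picked $l_k\ge1$ times, the term has modulus at most
$$24^{-l}\prod_ka_k^{l_k}\le24^{-l}\Pi_ja_j^{l-j}.$$

For fixed $(l_0,\dots,l_j)$, the terms are counted as follows.

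- There are at most $2^l$ ways to place the first picks of the layers.
- At the first pick of layer $k\ge1$, at most $l_{k-1}$ factors $w_k$ are present, and $\prod_kl_{k-1}\le2^l$.
- Each of the other $l-j-1$ picks selects among at most $K$ factors.
- There are $3^l$ choices of replacements.

There are fewer than $2^l$ tuples $(l_0,\dots,l_j)$ in all. By (19),
$$|u^{(l)}|\le\max_{j<l}\Pi_j(Ka_j)^{l-j}\le1.$$
The cascade is therefore uniformly safe.

*Part (iii): Realized signals.* Let $u$ be regular, with $|u^{(l)}|\le\theta$ for $0\le l\le r$. Define $w_0=u$ and
$$w_{k+1}=\frac{24\dot w_k/a_k+w_k}{1-w_k^\gamma},\qquad \theta_k=\max_{l\le r-k}\sup_t|w_k^{(l)}|.$$
Suppose that $k<r$ and $\theta_k\le2^{-r-1}$. Expand the denominator as a geometric series. A product of $i$ factors, each equal to $w_k$ or $\dot w_k$, has derivatives through order $r-k-1$ bounded by $i^r\theta_k^i$. Since $i\le2^{i-1}$,
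$$\theta_{k+1}\le\frac{25}{a_k}\sum_{i\ge1}i^r\theta_k^i\le\frac{50\,\theta_k}{a_k}.$$
By (19), the choice $\theta=2^{-r-1}50^{-r}K^{-r/e-1}$ keeps $\theta_k\le2^{-r-1}$ for all $k\le r$. The command $w_{r+1}$ is bounded, so $u$ is an output from rest.

Finally, take $u=2^{-r}\theta\chi(t)\sin t$, where $\chi$ is a smooth step whose first $r$ derivatives are bounded by one. This gives $\Theta_\beta(r)\ge2^{-r}\theta$ and completes the proof. ∎

**Remark 4.** The series structure alone does not cause the factorial loss. Take linear layers $\dot w_k=(w_{k+1}-w_k)/2$ on $[-1,1]$ for $k<r$, driven by a single APIR on $[-1,1]$. This cascade is uniformly safe. It produces every regular signal with $|u^{(l)}|\le\theta<3^{-r}$ for $0\le l\le r$. The additional loss comes from placing a vanishing polynomial gain in every layer and certifying the whole state box.

## IV. Illustrative Example

Let $r=3$ with all limits $\pm1$. The signal $(1-\delta)\sin\omega t$ is strictly admissible for every $\omega\le1$. Suppose that an output from rest converges to it. The derivative then converges too, so pointwise speed bounds pass to the limit.

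For any monotone cascade that is safe from rest, evaluating (8) at $u=1-4\delta$ gives
$$\omega\le\frac{(24\delta)^{1/6}}{\sqrt{1-5\delta/2}}.$$

Now consider a uniformly safe cascade (4) with symmetric layers and $\gamma_0=2$. In the proof of Lemma 4 with $j=0$, we have $Q=(1-z^2)(6z^2-2)$, and $\xi$ may range over $[-1,1]$. A cubic bounded by one on that interval has leading coefficient of modulus at most $4$. Taking $z=0$ gives $\alpha_0\le2^{1/3}$.

For $u\ge0$ we have $\dot u\le\alpha_0(1-u^2)$. Evaluating this at $u^2=2(1-\delta)^2-1$ yields
$$\omega\le2^{4/3}\sqrt{2\delta}.$$

Table II lists these analytic bounds, rounded upward. They hold for every choice of the remaining parameters and every controller.

**Table II. Upper bounds on the realizable frequency, where the actuator allows $\omega=1$.**

| Amplitude | Any monotone cascade | Symmetric APIR, $\gamma_0=2$ |
|---|---|---|
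| $0.99$ | $0.80$ | $0.36$ |
| $0.999$ | $0.54$ | $0.12$ |

## V. Conclusions

A monotone cascade that enforces actuator limits for every command can retain a fixed full-stroke bandwidth under an acceleration limit, but not under a jerk limit. Under uniform safety and $r\ge3$, the input-affine form and the polynomial gain each cost a further power of the accuracy, and all three exponents are sharp. For uniformly safe polynomial APIR cascades, the analysis also gives the tuning law $\gamma_0\asymp\delta^{-1/2}$ and, with unit limits, a factorial loss of amplitude in $r$.

The constructions concern which input signals can be realized; stabilizing a plant around them is a separate task. The optimal constants are not determined. Neither are the exponent when every layer must be input-affine, nor the analogues of Theorems 3–5 under safety from rest alone.
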